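# The Order of the Smallest Circulant Embedding for a Class of Stationary Gaussian Processes in $[0,1]^d$

Claude

*Autonomous unpublished manuscript*

Circulant embedding simulates a stationary Gaussian process exactly on a grid of $n^d$ points by placing its covariance matrix inside a nonnegative definite circulant. Wood and Chan showed that such a circulant exists, of unspecified size, if the covariance is summable and its spectral density is strictly positive. We study the size that is needed when the entries not fixed by the covariance matrix may be chosen freely. The spectral measure is assumed to be $\exp\{-V(|\omega|)\}$ times a doubling measure, with $V(r)$ nondecreasing and concave in $r^2$. Neither summability nor a positive spectral density is required. We prove that a positive definite embedding exists once every side exceeds a constant multiple of $n[1+\int_1^\infty \min\{V(r),n\}r^{-2}dr]$. If $V$ is also convex in $\log r$ for large $r$, no nonnegative definite embedding has a side of smaller order. In every dimension, the optimal side is therefore of order $n^{3/2}$ for the squared exponential covariance and $n\log n$ for the rational quadratic. Without the convexity assumption, sides of order $n$ are possible if and only if $\int_1^\infty V(r)r^{-2}dr<\infty$.

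**Key Words:** Circulant; Doubling measure; Logarithmic integral; Long memory; Positive quadrature.

## 1. INTRODUCTION

Suppose that exact realizations of a stationary Gaussian process with continuous covariance function $\gamma$ are wanted on the grid

$$\{j/n:\ j\in Z^d,\ 0\le j[l]\le n-1,\ 1\le l\le d\}\subset[0,1]^d, \tag{1.1}$$

where $n\ge2$ is an integer. The method of Davies and Harte (1987), Dietrich and Newsam (1993), and Wood and Chan (1994) embeds the covariance matrix in a nested block circulant with sides $m[1],\dots,m[d]$. If the circulant is nonnegative definite, a realization costs one fast Fourier transform.

The main theorem of Wood and Chan (1994, Proposition 2) concerns the circulant obtained by filling all remaining entries with further values of $\gamma$. It states that this matrix is positive definite whenever $\min_l m[l]\ge u_0(n,\gamma)$, provided that $\sum_j|\gamma(j/n)|<\infty$ and the associated spectral density on the torus is strictly positive. The threshold $u_0$ governs the cost of the method, but the theorem gives no rate for it.

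Later work has taken three routes. The first keeps the same matrix. In one dimension, convex, decreasing, nonnegative covariances need no enlargement (Dietrich and Newsam 1997). In general dimension, Graham et al. (2018) showed that sides of order $n\log n$ suffice for Matérn covariances with smoothness at least $1/2$, and sides of order $n^2$ for the squared exponential.

The second route modifies $\gamma$ at lags that the grid does not use. Stein (2002) and Gneiting et al. (2006) did this for particular isotropic models. Bachmayr, Cohen, and Migliorati (2018, Theorem 2.3) obtained a periodic extension, and hence sides of order $n$, under two assumptions: the spectral density lies between two negative powers of $1+|\omega|$, and $\gamma$ and sufficiently many of its derivatives are integrable at infinity. Bachmayr et al. (2020) quantified this for the Matérn family. These assumptions exclude long memory, zeros of the spectral density, and spectra that decay faster than every power.

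The third route treats the unused entries as unknowns. See Dembo, Mallows, and Shepp (1989) and Ringh, Karlsson, and Lindquist (2016) for existence at fixed $n$, and Helgason, Kechagias, and Pipiras (2016) for computation.

We also leave the unused entries free. For the class of spectral measures defined in Section 3, which contains nonsummable covariances, densities with zeros, and singular spectra, we bound the threshold by an explicit integral. Under a further convexity condition we show that no choice of the free entries improves its order. Our upper bounds concern a suitably chosen circulant, which need not be that of Wood and Chan, and our shape assumption is not implied by their hypotheses. Our lower bounds apply to all circulant embeddings, theirs included. The closest earlier results are those of Graham et al. and of Bachmayr, Cohen, and Migliorati, both of which give sufficient conditions only.

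Our approach is to regard an embedding as a quadrature rule, and several of the tools come from approximation theory. The Hahn–Banach argument for positive weights follows Mhaskar, Narcowich, and Ward (2001). The local averaging of a doubling measure follows Mastroianni and Totik (2000). The integral in our bound is, up to constants, the Markov–Bernstein factor known for algebraic polynomials with Freud weights on the line (Nevai and Totik 1986; Levin and Lubinsky 1990), and Lemma 3 adapts the restricted range inequalities of that theory. Lower bounds for equally spaced positive quadrature go back at least to Wilson (1970).

Section 2 explains the idea for $d=1$, and Section 3 states the results. Section 4 gives a closed-form embedding for spectra with polynomial decay. Section 5 describes the resulting procedure, Section 6 gives examples, and the proofs are collected in Section 7.

## 2. THE ONE-DIMENSIONAL CASE

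Write $\gamma(t)=\int e^{it\omega}\mu(d\omega)$. A symmetric circulant of order $m$ with eigenvalues $\lambda_0,\dots,\lambda_{m-1}$ has the required matrix in its top left corner exactly when

$$\int e^{ij\omega/n}\,\mu(d\omega)=\frac1m\sum_{k=0}^{m-1}\lambda_k e^{ij\omega_k/n},\qquad |j|\le n-1,\qquad \omega_k=\frac{2\pi nk}{m}.$$

A nonnegative definite embedding is thus a quadrature rule with nonnegative weights and node spacing $2\pi n/m$ that is exact for trigonometric polynomials $p$ of degree less than $n$ in $\omega/n$.

The proofs identify the shortest scale $1/L$ on which such a polynomial can vary, as measured by $\mu$. In outline, they have two parts.

1. If the spacing is much smaller than $1/L$, moving the mass of $\mu$ to the nearest nodes hardly changes $\int p\,d\mu$. A small relative correction of the weights then makes the rule exact.
2. If the spacing is much larger than $1/L$, a polynomial can have a negative spike between two nodes while being nonnegative at every node. Its integral is negative, so no rule exists.

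For the spectral density $\exp(-|\omega|^\alpha)$, the results below show that the least $m$ has order $n$ if $0<\alpha<1$, order $n\log n$ if $\alpha=1$, and order $n^{2-1/\alpha}$ if $1<\alpha\le2$.

## 3. MAIN RESULTS

As in Wood and Chan (1994), components of vectors are written in square brackets and division of vectors is componentwise. For $m\in Z^d$ put

$$I(m)=\{k\in Z^d:0\le k[l]<m[l],\ 1\le l\le d\},\qquad \overline m=\prod_l m[l],\qquad \underline m=\min_l m[l].$$

Let $\|\omega\|=\max_l|\omega[l]|$ and $B(\omega,r)=\{\eta:\|\eta-\omega\|\le r\}$. Let $|\omega|=(\omega^T\Sigma\omega)^{1/2}$, where $\Sigma$ is a fixed positive definite matrix. The spectral measure $\mu$ is the finite symmetric measure for which $\gamma(t)=\int\exp(it^T\omega)\mu(d\omega)$.

For $\underline m\ge n$, an *embedding of order $m$* is a matrix $C=\{c(j-k):j,k\in I(m)\}$, where $c$ is a real even function on $Z^d$ with period $m[l]$ in the $l$th coordinate and

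$$c(h)=\gamma(h/n)\qquad\text{for }\|h\|\le n-1. \tag{3.1}$$

Its eigenvalues are $\lambda(k)=\sum_{j\in I(m)}c(j)\exp\{-2\pi i j^T(k/m)\}$. We use two thresholds:

- $m_-(n)$ is the least value of $\underline m$ among all nonnegative definite embeddings;
- $m_+(n)$ is the least $u\ge n$ such that a positive definite embedding exists for every $m$ with $\underline m\ge u$.

Thus $n\le m_-(n)\le m_+(n)$, and $m_+(n)$ is the counterpart of $u_0(n,\gamma)$.

Let $\mathcal P_n$ be the space of real functions of the form $p(\omega)=\sum_{\|h\|\le n-1}a(h)\exp(ih^T\omega/n)$. The points $\omega_k=2\pi n(k/m)$, $k\in Z^d$, are called *nodes*. By Fourier inversion, real numbers $\lambda(k)=\lambda(-k)$, indexed modulo $m$, are the eigenvalues of an embedding if and only if

$$\int p\,d\mu=\overline m^{\,-1}\sum_{k\in I(m)}\lambda(k)\,p(\omega_k)\qquad\text{for all }p\in\mathcal P_n. \tag{3.2}$$

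Assign each $\omega$ to a node by rounding its coordinates, sharing ties equally. Let $w(k)$ be the total $\mu$-mass assigned to nodes with index congruent to $k$ modulo $m$.

**Condition A.** A finite measure satisfies Condition A if it has the form $\exp\{-V(|\omega|)\}\,\nu(d\omega)$, where

- (A1) $V$ is continuous and nondecreasing on $[0,\infty)$, $V(0)=0$, and $V(\sqrt x)$ is concave in $x$;
- (A2) $\nu$ is doubling: for some $D\ge2$, $0<\nu(B(\omega,2r))\le D\,\nu(B(\omega,r))<\infty$ for all $\omega$ and all $r>0$.

The function $V$ describes the decay of the spectrum, while $\nu$ carries any poles, zeros, or singular part. Define

$$L(n)=1+\int_1^\infty\frac{\min\{V(r),n\}}{r^2}\,dr. \tag{3.3}$$

**Proposition 1.** *Suppose that $\mu$ satisfies Condition A. There is a constant $K$, depending only on $d$, $D$, and $\Sigma$, with the following property. If $\ell\ge1$ satisfies*

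$$\int_{1/\ell}^\infty\frac{\min\{V(r),n\}}{r^2}\,dr\le\ell, \tag{3.4}$$

*and $\underline m\ge2Kn\ell$, then there is a positive definite embedding of order $m$ for which*

$$\left|\frac{\lambda(k)}{\overline m\,w(k)}-1\right|\le\frac{Kn\ell}{\underline m},\qquad k\in I(m). \tag{3.5}$$

*In particular, $m_+(n)=O\{nL(n)\}$.*

By (3.5), even the smallest eigenvalues follow the spectral masses to within a controlled relative error. The next result shows that the order $nL(n)$ is exact when $V$ grows regularly.

**Proposition 2.** *Suppose that $\mu$ satisfies Condition A and that $V(e^x)$ is convex for large $x$. Then there are constants $K_1,K_2>0$, independent of $n$, such that*

$$K_1\,nL(n)\le m_-(n)\le m_+(n)\le K_2\,nL(n),\qquad n\ge2.$$

*Hence the least number of rows in a nonnegative definite embedding has order $\{nL(n)\}^d$.*

Convexity is not needed to decide whether the embedding can be proportional to the grid. For this question we may also add an arbitrary band-limited component, such as a periodic one.

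**Proposition 3.** *Let $\mu=\mu_0+\mu_1$, where $\mu_0$ satisfies Condition A and $\mu_1$ is a finite nonnegative measure with bounded support. If*

$$\int_1^\infty V(r)\,r^{-2}\,dr<\infty, \tag{3.6}$$

*then $m_+(n)=O(n)$. Otherwise $m_-(n)/n\to\infty$.*

Condition (3.6) has the form of Krein's condition in prediction theory; see Koosis (1988) for background on this integral. Proposition 3 settles the question for all continuous isotropic covariances that are valid in every dimension, since by Schoenberg's theorem these are the following mixtures.

**Corollary 1.** *Let $\gamma(t)=\int_{[0,\infty)}\exp(-u\,t^Tt)\,\Pi(du)$ be nonconstant, where $\Pi$ is a finite nonnegative measure. Let $f(r)$ be its spectral density at Euclidean distance $r>0$ from the origin. If $\int_1^\infty|\log f(r)|\,r^{-2}dr<\infty$, then $m_+(n)=O(n)$. Otherwise $m_-(n)/n\to\infty$.*

## 4. AN EMBEDDING IN CLOSED FORM

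Proposition 1 does not give a formula for the free entries. A formula is available when, for some $\rho>d$ and $K_1,K_2>0$,

$$\mu(d\omega)\ge K_1(1+\|\omega\|)^{-\rho}d\omega\qquad\text{and}\qquad \mu(B(\omega,1))\le K_2(1+\|\omega\|)^{-\rho}\ \text{ for all }\omega. \tag{4.1}$$

Let $\chi$ and $\psi$ be real, even, infinitely differentiable functions with compact support. Assume that $\chi=1$ on $[-1,1]^d$, and that $\psi$ is a correlation function supported in $(-1/2,1/2)^d$. Put

$$\gamma_\ell(t)=\gamma(t)\big[\psi(t/\ell)+\chi(t)\{1-\psi(t/\ell)\}\big].$$

**Proposition 4.** *Under (4.1) there is an $\ell_0$ such that, for all $\ell\ge\ell_0$, all $n$, and all $m$ with $\underline m\ge\ell n$, the function $c(h)=\sum_{j\equiv h\ (\mathrm{mod}\ m)}\gamma_\ell(j/n)$ defines a positive definite embedding.*

This is a variant of the smooth truncation of Bachmayr, Cohen, and Migliorati (2018). They dilate a single cutoff function. Using two scales, under (4.1), makes it unnecessary to assume that $\gamma$ decays.

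## 5. THE SIMULATION PROCEDURE

### 5.1 Preliminary Step

If (4.1) holds, compute the eigenvalues in Proposition 4 by the fast Fourier transform, doubling $\ell$ and the sides until none is negative.

In general, take all sides equal to the first power of 2 that is at least $2n$. Double them until the linear equations (3.2) have a nonnegative solution. These equations involve only the values of $\gamma$ in (3.1). Convex programs for problems of this kind are given by Helgason et al. (2016) and Ringh et al. (2016). Under Condition A, Proposition 1 shows that the doubling stops at a side that is $O\{nL(n)\}$.

### 5.2 The Procedure

*Step 1.* Draw independent $N(0,1)$ variables $U_k$ and $U_k'$ for $k\in I(m)$.

*Step 2.* For the points $j/n$ of (1.1), compute

$$X(j/n)=\operatorname{Re}\sum_{k\in I(m)}\{\lambda(k)/\overline m\}^{1/2}(U_k+iU_k')\exp\{2\pi i j^T(k/m)\}.$$

The covariance of $X(j/n)$ and $X(j'/n)$ is $c(j-j')=\gamma\{(j-j')/n\}$. Under Condition A, each realization therefore takes $O[\{nL(n)\}^d\log n]$ operations. This count assumes exact arithmetic and excludes the preliminary step, which is performed once.

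## 6. EXAMPLES

In this section $\Sigma$ is the identity. The orders in Table 1 hold in every dimension and for every $\beta>0$, including the nonsummable range $\beta\le d$.

*Table 1. Order of $m_-(n)$ and $m_+(n)$*

| Covariance | Parameters | Order |
|---|---|---|
| $\exp(-c\lvert t\rvert^\alpha)$ | $c>0$, $0<\alpha<2$ | $n$ |
| $(1+\lvert t\rvert^\alpha)^{-\beta/\alpha}$ | $\beta>0$, $0<\alpha<2$ | $n$ |
| $(1+\lvert t\rvert^2)^{-\beta/2}$ | $\beta>0$ | $n\log n$ |
| $\exp(-c\lvert t\rvert^2)$ | $c>0$ | $n^{3/2}$ |

### 6.1 Powered Exponential Covariances

This is the family used in the experiments of Wood and Chan. For $\alpha<2$ the spectral density is a stable density, which lies between constant multiples of $(1+|\omega|)^{-d-\alpha}$ (Blumenthal and Getoor 1960). Hence (4.1) holds.

For $\alpha=2$, Proposition 2 applies with $V(r)=r^2/(4c)$ and with $\nu$ a multiple of Lebesgue measure. Here $L(n)$ has order $n^{1/2}$. Moreover, (3.4) holds with $\ell=\max\{1,(n/c)^{1/2}\}$, which gives an upper bound that is uniform in $c$.

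### 6.2 Cauchy Covariances

The function $(1+|t|^\alpha)^{-\beta/\alpha}$ is a gamma mixture over $c$ of the functions $\exp(-c|t|^\alpha)$. For $\alpha<2$, restricting the mixture to $1\le c\le2$ gives the lower bound in (4.1) with $\rho=d+\alpha$. The upper bound holds because the component densities are at most a constant times $c|\omega|^{-d-\alpha}$ and the gamma distribution has finite mean.

For $\alpha=2$ the spectral density $f$ is proportional to $|\omega|^{(\beta-d)/2}\mathcal K_{(d-\beta)/2}(|\omega|)$, where $\mathcal K$ is the modified Bessel function. For $|\omega|\ge1$, the function $e^{|\omega|}f$ is comparable to $|\omega|^{(\beta-d-1)/2}$. For $|\omega|\le1$ it is comparable to $|\omega|^{\beta-d}$, $\log(2/|\omega|)$, or $1$, according as $\beta<d$, $\beta=d$, or $\beta>d$. All these exponents exceed $-d$, so $e^{|\omega|}f$ is the density of a doubling measure. Proposition 2 applies with $V(r)=r$ and $L(n)=2+\log n$.

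### 6.3 Zeros and Singular Spectra

Let $X$ have a covariance from Section 6.1, and let $e_1$ be the first coordinate vector. Passing to the increment process $X(t+e_1)-X(t)$ multiplies $\nu$ by $4\sin^2(\omega[1]/2)$, and the resulting measure is still doubling. The orders in Table 1 are unchanged, although the spectral density on the torus now has zeros for every $n$.

There are also singular doubling measures (Beurling and Ahlfors 1956). Taking $\nu$ to be a symmetric one and $V(r)=r^{1/2}$ gives $m_+(n)=O(n)$ for a process with no spectral density.

## 7. PROOFS

We write $x\lesssim y$ if $x$ is at most a constant multiple of $y$. Up to the last paragraph of the proof of Proposition 1, constants depend only on $d$, $D$, and $\Sigma$, and in Lemma 2 also on $J$. After that they may depend on $\mu$ and its given representation. They never depend on $n$, $m$, or $p$.

Fix $b\ge1$ such that $\|\omega\|/b\le|\omega|\le b\|\omega\|$, and put $s=\log_2D$. Iterating (A2) gives

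$$\nu(B(\omega',R))\lesssim\left(\frac{R+\|\omega'-\omega\|}{r}\right)^s\nu(B(\omega,r)),\qquad R\ge r>0. \tag{7.1}$$

Summation over dyadic shells then gives

$$\int(1+\|\omega'-\omega\|/r)^{-s-1}\,\nu(d\omega')\lesssim\nu(B(\omega,r)). \tag{7.2}$$

By (A1), $V(\sqrt x)/x$ is nonincreasing and $V(\sqrt x)$ is subadditive. Consequently

$$V(\kappa r)\le\kappa^2V(r),\qquad\kappa\ge1, \tag{7.3}$$

and, by concavity and the parallelogram law,

$$V(|\omega+\eta|)+V(|\omega-\eta|)\le2V\big(\sqrt{|\omega|^2+|\eta|^2}\big)\le2V(|\omega|)+2V(|\eta|). \tag{7.4}$$

For $\delta>0$ write $p_\delta(\omega)=\max_{\|\eta\|\le\delta}|p(\omega+\eta)-p(\omega)|$.

**Lemma 1.** *Let $\delta=\pi n/\underline m$ and $0<\varepsilon\le1/4$. Suppose that $\int p_\delta\,d\mu\le\varepsilon\int|p|\,d\mu$ for all $p\in\mathcal P_n$. Then there is an embedding of order $m$ with $|\lambda(k)-\overline m w(k)|\le2\varepsilon\overline m w(k)$ for all $k$.*

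**Proof:** Put $\mathcal E(p)=\int p\,d\mu-\sum_{k\in I(m)}w(k)p(\omega_k)$. Every $\omega$ is within $\delta$ of the nodes to which it is assigned, and $p$ has period $2\pi n$ in each coordinate. Hence

$$|\mathcal E(p)|\le\varepsilon\int|p|\,d\mu,\qquad(1-\varepsilon)\int|p|\,d\mu\le\sum_kw(k)|p(\omega_k)|.$$

It follows that $|\mathcal E(p)|\le2\varepsilon\sum_kw(k)|p(\omega_k)|$. Thus $\mathcal E(p)$ is a linear function of the vector $\{p(\omega_k)\}$. The Hahn–Banach theorem extends this function to all vectors with the same bound, so

$$\mathcal E(p)=\sum_k\theta(k)w(k)p(\omega_k),\qquad|\theta(k)|\le2\varepsilon.$$

Then $\lambda(k)=\overline m w(k)\{1+\theta(k)\}$ satisfies (3.2). Since $\mu$ and $w$ are symmetric, we may replace $\lambda(k)$ by $\{\lambda(k)+\lambda(-k)\}/2$. □

The next lemma is a weighted Bernstein inequality. Its proof adapts the Plancherel–Pólya estimate on horizontal lines (see Boas 1954, chap. 6).

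**Lemma 2.** *Let $\mu$ be any finite measure satisfying Condition A. Suppose that $0<y\le1$ and $y\int_y^\infty V(r)r^{-2}dr\le J$. For $p\in\mathcal P_n$, let $p^\sharp(\omega)$ be the maximum of $\sum_l|\partial_lp|$ on $B(\omega,y)$. Then*

$$\int p^\sharp\,d\mu\lesssim y^{-1}\int|p|\,d\mu.$$

**Proof:** Monotonicity gives $V(r)\le Jr/y$ for $r\ge y$. Using (7.3), and treating $r\ge y$ and $r<y$ separately, we obtain

$$V(r+\kappa y)-V(r)\le(1+\kappa)^2J,\qquad r,\kappa\ge0.$$

Put $W(\omega)=\nu(B(\omega,y))\exp\{-V(|\omega|)\}$. The last inequality and (7.1) show that, for $0<\varepsilon\le1$ and $\|\eta\|\le4y$,

$$\mu(B(\omega,y))\lesssim W(\omega),\qquad\mu(B(\omega,\varepsilon y))\gtrsim\varepsilon^sW(\omega),\qquad W(\omega)\lesssim W(\omega+\eta). \tag{7.5}$$

For $F\ge0$, Fubini's theorem gives

$$(2y)^d\int F\,d\mu=\int\Big\{\int_{B(\omega,y)}F\,d\mu\Big\}\,d\omega. \tag{7.6}$$

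By (7.5) and (7.6), $W$ is bounded and integrable.

Fix $v\in\mathbf R^d$ with $\|v\|\le4y$. Let $\xi[1],\dots,\xi[d]$ be independent standard Cauchy variables, and put $\eta[l]=|v[l]|\,\xi[l]$. As a function of any one complex coordinate $z$, $e^{iz}p$ is bounded and analytic in the upper half-plane, and so is $e^{-iz}p$ in the lower half-plane. The logarithm of the modulus of such a function is at most the Poisson integral of its boundary values. Applying this in each coordinate in turn gives

$$\log|p(\omega+iv)|\le4d+E\log|p(\omega+\eta)|. \tag{7.7}$$

By (7.1),

$$\log W(\omega)-\log W(\omega+\eta)\le O(1)+s\log(1+\|\eta\|/y)+V(|\omega+\eta|)-V(|\omega|).$$

The logarithmic term on the right has bounded expectation. By the symmetry of $\eta$, followed by (7.4) and (7.3),

$$EV(|\omega+\eta|)-V(|\omega|)\le EV(|\eta|)\lesssim EV(y|\xi[1]|)\le V(y)+\int_1^\infty V(yx)x^{-2}dx\le2J.$$

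Hence $\log W(\omega)\le O(1)+E\log W(\omega+\eta)$. Adding this to (7.7) and using Jensen's inequality gives

$$|p(\omega+iv)|\,W(\omega)\lesssim E\{|p(\omega+\eta)|\,W(\omega+\eta)\}.$$

Integration over $\omega$ now yields

$$\int|p(\omega+iv)|\,W(\omega)\,d\omega\lesssim\int|p|W\,d\omega,\qquad\|v\|\le4y. \tag{7.8}$$

Let $p^*(\omega)$ be the maximum of $|p(\omega+z)|$ over complex $z$ with $|z[l]|\le3y$ for all $l$. The mean value inequality on polydiscs of radius $y$ gives

$$p^*(\omega)\lesssim y^{-2d}\int_{B(0,4y)}\int_{B(0,4y)}|p(\omega+u+iv)|\,du\,dv.$$

Together with (7.8) and the last part of (7.5), this implies

$$\int p^*W\,d\omega\lesssim\int|p|W\,d\omega. \tag{7.9}$$

By Cauchy's estimate, $\sum_l|\partial_lp|\le d\,p^*(\omega)/y$ on $B(\omega,2y)$. Therefore $p^\sharp\le d\,p^*(\omega)/y$ on $B(\omega,y)$, and $|p|\ge|p(\omega)|-d\varepsilon p^*(\omega)$ on $B(\omega,\varepsilon y)$. From (7.5) and (7.6),

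$$(2y)^d\int p^\sharp\,d\mu\lesssim y^{-1}\int p^*W\,d\omega,\qquad(2y)^d\int|p|\,d\mu\gtrsim\varepsilon^s\int(|p|-d\varepsilon p^*)_+W\,d\omega.$$

By (7.9), a sufficiently small constant $\varepsilon$ makes the last integral at least $\frac12\int|p|W\,d\omega$. One more use of (7.9) completes the proof. □

Lemma 2 cannot be applied directly when (3.6) fails. The following result allows $V$ to be reduced at high frequencies.

**Lemma 3.** *Suppose that $\mu$ satisfies Condition A, $0<a\le n$, and $V(a)\le n$. There is a constant $\kappa=\kappa(d,D,\Sigma)$ such that $R(r)=\kappa n\log(e+r^2/a^2)$ satisfies*

$$\int|p|\exp\{-R(|\omega|)\}\,d\nu\le\int|p|\,d\mu,\qquad p\in\mathcal P_n.$$

**Proof:** Let $M$ be the maximum of $|p|$ on $B(0,a)$. When $d=1$, trigonometric interpolation at the points $t_j=ja/n$, $|j|\le n$, gives

$$p(z)=\sum_jp(t_j)\prod_{k\ne j}\frac{\sin\{(z-t_k)/(2n)\}}{\sin\{(t_j-t_k)/(2n)\}}.$$

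If $|\operatorname{Im}z|\le a$, each ratio has modulus at most $4n(1+|z|/a)/|j-k|$. Also

$$\sum_j\frac1{(n+j)!\,(n-j)!}=\frac{4^n}{(2n)!}\le(e/n)^{2n}.$$

Applying the resulting bound in each coordinate, we obtain for general $d$

$$|p(z)|\le M\{4e(1+\|z\|/a)\}^{2nd},\qquad\|\operatorname{Im}z\|\le a. \tag{7.10}$$

Cauchy's estimate now gives $\sum_l|\partial_lp|\le d(16e)^{2nd}M/a$ on $B(0,2a)$. So, for a constant $K_3$, we have $|p|\ge M/2$ on a cube of radius $ae^{-K_3n}$ centered in $B(0,a)$. On this cube $V(|\omega|)\le V(2ba)\le4b^2n$. By (7.1), there is a constant $K_4$ such that

$$M\,\nu(B(0,a))\le e^{K_4n}\int|p|\,d\mu. \tag{7.11}$$

Write $\tau=e+|\omega|^2/a^2$. Since $\tau\ge e$, (7.10) shows that there is a constant $K_5$ for which $|p(\omega)|\le M\tau^{K_5n}$ and $(1+\|\omega\|/a)^{s+1}\le\tau^{K_5n}$. For $\kappa\ge2K_5$, (7.2) gives

$$\int|p|\,\tau^{-\kappa n}\,d\nu\lesssim e^{-(\kappa-2K_5)n}M\,\nu(B(0,a)).$$

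The lemma follows from (7.11) on taking $\kappa$ large. □

**Proof of Proposition 1:** Put $y=1/\ell$, and let $a$ be the largest $r\le n$ with $V(r)\le n$. By (3.4), $\min\{V(y),n\}\le1$, so $V(y)\le1$ and $a\ge y$. We also have $n/a\le\ell$. This is clear if $a=n$. Otherwise $V>n$ on $(a,\infty)$, and it follows from (3.4).

Take $R$ from Lemma 3 and put $V_n=\min(V,R)$. Then $V_n$ satisfies (A1), and

$$y\int_y^\infty\frac{V_n(r)}{r^2}\,dr\le y\int_y^a\frac{V(r)}{r^2}\,dr+\frac{y\kappa n}{a}\int_1^\infty\frac{\log(e+x^2)}{x^2}\,dx\lesssim1.$$

The measure $\tilde\mu=\exp\{-V_n(|\omega|)\}\nu$ dominates $\mu$. By Lemma 3, $\int|p|\,d\tilde\mu\le2\int|p|\,d\mu$ for $p\in\mathcal P_n$, and in particular $\tilde\mu$ is finite. If $\delta\le y$, then $p_\delta\le\delta p^\sharp$, so Lemma 2 applied to $\tilde\mu$ gives

$$\int p_\delta\,d\mu\le\delta\int p^\sharp\,d\tilde\mu\le K'\delta\ell\int|p|\,d\mu$$

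for a constant $K'\ge1$. Take $K=2\pi K'$ and $\delta=\pi n/\underline m$. When $\underline m\ge2Kn\ell$, we have $\delta\le y$ and $K'\delta\ell\le1/4$. Every $w(k)$ is positive by (A2), so Lemma 1 gives (3.5) and positive definiteness.

Finally, $V(r)\to0$ as $r\to0$. Hence there is an $\ell_1\ge1$, depending on $V$, such that $\int_{1/\ell}^1V(r)r^{-2}dr\le\ell/2$ for $\ell\ge\ell_1$. Thus $\ell=\max\{\ell_1,2L(n)\}$ satisfies (3.4). □

Both lower bounds come from one construction. Fix an integer $\sigma$ with $2\sigma\ge s+3$, and put $\varepsilon_0=1/(16\sigma db^2)$.

**Lemma 4.** *Let $\mu=\mu_0+\mu_1$ be as in Proposition 3. There are constants $K_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $r_1,\dots,r_q\ge1$ satisfy $\Lambda=\sum_j1/r_j\ge1$, and let $M_1,\dots,M_q$ be positive integers. For $x\ge0$ put*

$$S(x)=\sum_{j=1}^q\log\left[1+\left\{\frac{\min(x,2n/M_j)}{r_j}\right\}^4\right].$$

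*Suppose that*

- *(a) $2\sigma\sum_jM_j\le n$;*
- *(b) $S(x)\le\varepsilon_0V(x)$ for all $x\ge0$;*
- *(c) $\exp\{\sigma dS(2n)\}\,\mu\{\|\omega\|\ge n\}\le\Lambda^{-s}$.*

*Then $m_-(n)\ge K_0n\Lambda$.*

**Proof:** No constant in this proof depends on the $r_j$ or $M_j$. For real $x$ define

$$H(x)=\prod_{j=1}^q\left(1+\frac{i\sqrt2\,x}{r_j}-\frac{x^2}{r_j^2}\right),\qquad\zeta(x)=\frac{\operatorname{Im}H(x)}{\Lambda x}.$$

The function $\zeta$ is modeled on the reproducing kernels of de Branges (1968). It is an even polynomial of degree at most $2q-2$. We have $|H(x)|^2=\prod_j(1+x^4/r_j^4)$, and the continuous argument $\phi$ of $H$ with $\phi(0)=0$ satisfies

$$\phi'(x)=\sum_j\frac{\sqrt2}{r_j}\cdot\frac{1+x^2/r_j^2}{1+x^4/r_j^4}.$$

Thus $0<\phi'\le2\Lambda$ everywhere, and $\phi'\ge\sqrt2\Lambda$ on $[-1,1]$. Since $\zeta=|H|\sin\phi/(\Lambda x)$, it follows that

$$|\zeta(x)|\le\frac{3|H(x)|}{1+\Lambda|x|}\ \text{ for all }x,\qquad\zeta(x)\ge1\ \text{ for }|x|\le\frac1{2\Lambda}.$$

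Now put

$$x(t)=2n\sin\frac t{2n},\qquad T_M(t)=\frac{\sin\{Mt/(2n)\}}{M\sin\{t/(2n)\}},\qquad P(t)=\zeta(x(t))\prod_jT_{M_j}(t)^2.$$

As trigonometric polynomials in $t/n$, the functions $x(t)^2$ and $T_M(t)^2$ have degrees $1$ and $M-1$. Hence $P$ has degree at most $\sum_jM_j-1$. Because $|T_M|\le1$ and $|xT_M|\le2n/M$,

$$P(t)^2\le9\{1+\Lambda|x(t)|\}^{-2}\exp S(|x(t)|). \tag{7.12}$$

The product $\prod_jT_{M_j}^2$ equals $1$ at $t=0$. By (a) and Bernstein's inequality, its derivative has modulus at most $1$. Therefore

$$P(t)\ge1/2\qquad\text{for }|t|\le1/(2\Lambda). \tag{7.13}$$

Suppose that a nonnegative definite embedding of order $m$ exists. We bound $m[1]$; the other coordinates are treated in the same way. Put $\Delta=2\pi n/m[1]\le2\pi$. Fix $t_*\ge1$ so that $\mu_1$ is supported in $B(0,t_*-1)$, and choose an odd multiple $t_0$ of $\Delta/2$ in $[t_*,t_*+2\pi]$. Write

$$\omega^\circ=(t_0,0,\dots,0)^T,\qquad\eta=\omega-\omega^\circ,\qquad F(\omega)=\prod_lP(\eta[l])^{2\sigma}.$$

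By (a), the function

$$p(\omega)=F(\omega)\{x(\eta[1])^2-\Delta^2/\pi^2\}$$

belongs to $\mathcal P_n$. At each node, $\eta[1]$ is at distance at least $\Delta/2$ from the multiples of $2\pi n$, so $|x(\eta[1])|\ge\Delta/\pi$ and $p\ge0$. Hence (3.2) gives

$$\frac{\Delta^2}{\pi^2}\int F\,d\mu\le\int F\,x(\eta[1])^2\,d\mu. \tag{7.14}$$

Put $\nu_0=\nu(B(\omega^\circ,1/\Lambda))$. The point $\omega^\circ$ lies in a fixed bounded set, so (7.1) and (7.13) give

$$\int F\,d\mu\gtrsim\nu_0\gtrsim\Lambda^{-s}. \tag{7.15}$$

We now bound the right side of (7.14). In the region $\|\eta\|\le\pi n$, we have $2|\eta[l]|/\pi\le|x(\eta[l])|\le|\eta[l]|$. By (b), (7.3), and (7.4),

$$\sigma\sum_lS(|x(\eta[l])|)\le V(|\eta|)/16\le V(|\omega|)+V(|\omega^\circ|).$$

In this region, (7.12) therefore yields

$$F\,x(\eta[1])^2\lesssim\Lambda^{-2}(1+\Lambda\|\eta\|)^{-s-1}\exp V(|\omega|).$$

By (7.2), the contribution of $\mu_0$ from this region is $O(\Lambda^{-2}\nu_0)$. For $n_0$ large, the support of $\mu_1$ lies in the region. There $\|\eta\|\ge1$ and $|\omega|$ is bounded, so $\mu_1$ contributes $O(\Lambda^{-3-s})$.

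In the remaining region $\|\eta\|>\pi n$, we have $\|\omega\|\ge n$ if $n_0$ is large. Also $F\,x(\eta[1])^2\lesssim\Lambda^{-2}\exp\{\sigma dS(2n)\}$ by (7.12). By (c), this region contributes $O(\Lambda^{-2-s})$.

Combining these estimates with (7.14) and (7.15) gives $\Delta\lesssim1/\Lambda$, that is, $m[1]\gtrsim n\Lambda$. □

In applying Lemma 4 we use the counting function $N(r)=\#\{j:r_j\le r\}$, for which $\Lambda=\int_1^\infty N(r)r^{-2}dr$. If $N\le\theta V$, then (7.3) gives, for $x>0$,

$$\sum_{r_j>x}(x/r_j)^4\le4x^4\int_x^\infty N(r)r^{-5}\,dr\le2\theta V(x). \tag{7.16}$$

**Proof of Proposition 2:** The upper bound is Proposition 1. Since $m_-(n)\ge n$, it suffices to prove the lower bound for large $n$ when (3.6) fails. In that case $L(n)\to\infty$.

Let $V'$ be the right derivative of $V$. For some $r_*\ge1$, the function $rV'(r)$ is nondecreasing and right-continuous on $[r_*,\infty)$. It is unbounded, since otherwise $V(r)=O(\log r)$ and (3.6) would hold. Consequently $V(r)/\log r\to\infty$.

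Put $\theta=\varepsilon_0/10$ and take every $M_j=1$. Choose the $r_j$ so that $N(r)=0$ for $r<r_*$ and

$$N(r)=\lfloor\theta\min\{rV'(r),n\}\rfloor,\qquad r\ge r_*.$$

Let $r^*$ be the least $r\ge r_*$ with $rV'(r)\ge n$. Integration by parts gives

$$\frac{\Lambda+1}\theta\ge\int_{r_*}^{r^*}\frac{V'(r)}r\,dr+\frac n{r^*}\ge\int_{r_*}^{r^*}\frac{V(r)}{r^2}\,dr-\frac{V(r_*)}{r_*}+\frac n{r^*}\ge L(n)-O(1).$$

Thus $\Lambda\ge1$ and $\Lambda\gtrsim L(n)$ for large $n$. It remains to check the hypotheses of Lemma 4.

Condition (a) holds because $q\le\theta n$. For (b), note that (7.3) implies $rV'(r)\le2V(r)$, so $N\le2\theta V$. Using (7.16) with $2\theta$ in place of $\theta$,

$$S(x)\le N(x)\log2+4\int_0^x\frac{N(r)}r\,dr+\sum_{r_j>x}(x/r_j)^4\le(2+4+4)\theta V(x)=\varepsilon_0V(x).$$

For (c), condition (b) and (7.3) give $\sigma dS(2n)\le V(n)/(4b^2)$. Also

$$\mu\{\|\omega\|\ge n\}\le\exp\{-V(n)/(2b^2)\}\int\exp\{-V(|\omega|)/2\}\,d\nu.$$

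Since $V(r)/\log r\to\infty$, the last integral is finite by (7.2), and the left side of (c) decreases faster than every power of $n$. As $\Lambda\le q\le n$, condition (c) holds for large $n$. Lemma 4 now gives $m_-(n)\gtrsim nL(n)$. □

**Proof of Proposition 3:** Suppose that (3.6) holds, and apply Lemma 2 to $\mu_0$ with $y=1$. If $\delta\le1/2$, then $p_\delta(\omega)\le\delta p^\sharp(\omega')$ for every $\omega'\in B(\omega,1/2)$. Hence

$$\int p_\delta\,d\mu_0\le\delta\int p^\sharp\,d\mu_0,\qquad p_\delta(\omega)\,\mu_0(B(\omega,1/2))\le\delta\int p^\sharp\,d\mu_0.$$

The mass $\mu_0(B(\omega,1/2))$ is bounded away from zero on the support of $\mu_1$. It follows that

$$\int p_\delta\,d\mu\lesssim\delta\int|p|\,d\mu_0\le\delta\int|p|\,d\mu.$$

Every $w(k)$ is positive, so Lemma 1 gives $m_+(n)=O(n)$.

Now suppose that (3.6) fails. Fix $A\ge2$, and put $\kappa=8\sigma A$ and $\theta=\varepsilon_0/\{2+\log(1+\kappa^4)\}$. Let $r_j$ be the least $r\ge1$ with $\theta V(r)\ge j$. Then

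$$\sum_{j\ge1}\frac1{r_j}=\int_1^\infty\lfloor\theta V(r)\rfloor r^{-2}\,dr=\infty.$$

We may therefore choose $q$, independently of $n$, so that $r_1,\dots,r_q$ give $A-1<\Lambda\le A$. Put $M_j=\lceil2n/(\kappa r_j)\rceil$.

Since $\sum_jM_j\le q+n/(4\sigma)$, condition (a) holds for $n\ge4\sigma q$. Each term of $S$ is at most $\log(1+\kappa^4)$, and $N\le\theta V$, so (7.16) gives

$$S(x)\le N(x)\log(1+\kappa^4)+2\theta V(x)\le\varepsilon_0V(x).$$

This is (b). Finally, $S(2n)\le q\log(1+\kappa^4)$ and $\mu\{\|\omega\|\ge n\}\to0$, so (c) holds for large $n$. By Lemma 4, $\liminf m_-(n)/n\ge K_0(A-1)$. The constant $K_0$ does not depend on $A$, and $A$ is arbitrary. □

**Proof of Corollary 1:** Take $\Sigma$ to be the identity. The spectral measure consists of a possible atom at the origin and the density $f(|\omega|)$, where

$$f(r)=\int_{(0,\infty)}(4\pi u)^{-d/2}\exp\{-r^2/(4u)\}\,\Pi(du).$$

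For $r>0$ this function is positive, smooth, and decreasing. By Hölder's inequality, $\log f(\sqrt x)$ is convex in $x$. Put $a=-f'(1)/\{2f(1)\}$, and define

$$V(r)=ar^2\quad(r\le1),\qquad V(r)=a+\log\{f(1)/f(r)\}\quad(r\ge1).$$

Then $V$ satisfies (A1). Let $\nu$ be $f(1)e^a$ times Lebesgue measure, and let $\mu_0=\exp\{-V(|\omega|)\}\nu$. The density of $\mu_0$ equals $f(|\omega|)$ for $|\omega|\ge1$. It is at most $f(|\omega|)$ for $|\omega|<1$, because a convex function lies above its tangent. Hence $\mu_1=\mu-\mu_0$ is nonnegative with bounded support, and Proposition 3 applies. □

**Proof of Proposition 4:** Write

$$\psi(t/\ell)=\int e^{it^T\eta}u_\ell(\eta)\,d\eta,\qquad\chi(t)\{1-\psi(t/\ell)\}=\int e^{it^T\eta}v_\ell(\eta)\,d\eta.$$

Then $\gamma_\ell(t)=\int e^{it^T\omega}f_\ell(\omega)\,d\omega$, where $f_\ell=\mu*u_\ell+\mu*v_\ell$. The constants below may depend on $\chi$ and $\psi$, but not on $\ell$.

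The function $u_\ell$ is a probability density, and for large $\ell$ it gives mass at least $1/2$ to $B(0,1)$. The first part of (4.1) then gives $\mu*u_\ell(\omega)\gtrsim(1+\|\omega\|)^{-\rho}$.

The function $\chi(t)\{1-\psi(t/\ell)\}$ is supported in a fixed compact set, and it and each of its derivatives are $O(1/\ell)$. Hence $|v_\ell(\eta)|\lesssim\ell^{-1}(1+\|\eta\|)^{-\rho-d-1}$. By the second part of (4.1),

$$|\mu*v_\ell(\omega)|\lesssim\ell^{-1}\sum_{j\in Z^d}(1+\|j\|)^{-\rho-d-1}(1+\|\omega-j\|)^{-\rho}\lesssim\ell^{-1}(1+\|\omega\|)^{-\rho}.$$

We may therefore choose $\ell_0\ge2$ so that, for $\ell\ge\ell_0$, $f_\ell$ is strictly positive and $\gamma_\ell$ is supported in $(-\ell/2,\ell/2)^d$.

Since $\gamma_\ell=\gamma$ on $[-1,1]^d$ and $\underline m\ge\ell n$, the function $c$ satisfies (3.1). For fixed $\ell$, the convolution estimate just used also gives $f_\ell(\omega)=O\{(1+\|\omega\|)^{-\rho}\}$. Poisson summation therefore applies, and

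$$\lambda(k)=\sum_{j\in Z^d}\gamma_\ell(j/n)\exp(-ij^T\omega_k/n)=(2\pi n)^d\sum_{j\in Z^d}f_\ell(\omega_k+2\pi nj)>0.\qquad\square$$
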